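# Robust Fair Post-Processing by Cutting Sets: Non-Termination and Tight Worst-Case Rates Under Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent approach to group fairness under distribution shift alternates between finding a worst-case shift and post-processing the classifier to be fair on all shifts found so far. It stops within $O(\tau^{-NK})$ rounds on $N$ inputs and $K$ classes, where $\tau$ is the slack allowed over the fairness tolerance $\alpha$. We show that whether $N$ can be removed from this bound depends on the post-processor's tie-breaking noise. Without noise, it cannot. In a one-dimensional example with KL-bounded concept shifts and exact oracles, the iterates classify by the successive binary digits of a rescaled score. Each is maximally unfair in the worst case, and no mixture of them meets the tolerance. More generally, on every atomless source where some exactly fair classifier beats the constants, deterministic iterates never pass the exact stopping test once the KL radius, and then the tolerances, are small enough. With uniform noise of magnitude $\sigma\le1/4$ and exact oracles, $O(1+\rho^2/(\sigma\alpha\tau))$ rounds suffice on any input space, where $\rho$ bounds the $L^2$ norms of the constraints. We prove a matching lower bound for $\tau\lesssim\alpha\lesssim\rho\le1$, using three groups and a constructed uncertainty set.

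## 1 Introduction

A classifier that satisfies statistical parity (Calders et al., 2009) or equalized odds (Hardt et al., 2016) on its training distribution may fail to do so after deployment (Ding et al., 2021). One remedy is to require fairness on every member of an *uncertainty set* of distributions (Mandal et al., 2020; Wang et al., 2020). The paper *Group Fairness Under Distribution Shifts* (Anonymous, n.d.; henceforth GFDS) does this by running the post-processor LinearPost (Xian & Zhao, 2024) inside the cutting-set method (Mutapcic & Boyd, 2009).

However, the two components are analyzed under different assumptions. LinearPost needs continuously distributed scores, and it adds a little noise when they are not. The cutting-set bound of $O(\tau^{-NK})$ rounds needs a finite input space. Since GFDS reports termination in 5 to 20 rounds, one might expect finiteness to be an artifact of the proof. We show that without noise it is essential, and we determine the worst-case number of rounds with noise.

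**Our Contributions.**

- In Section 3.1, we compute the whole trajectory of the noiseless algorithm on a simple instance of the KL concept shift model of GFDS. Every optimization step has a unique solution, yet the worst-case violation never decreases. One fixed shift, which the algorithm never selects, exposes all mixtures of the iterates.
- In Section 3.2, we show that the failure is general for statistical parity, equal opportunity, and equalized odds. Suppose some exactly fair classifier beats the constants, and the radius and tolerances are small. Then deterministic iterates never pass the stopping test on an atomless source, and vertex solutions need $\Omega(N)$ rounds on $N$ equally weighted inputs.
- In Section 4, we show that with noise of magnitude $\sigma\le1/4$, the worst-case number of rounds is $\Theta(1+\rho^2/(\sigma\alpha\tau))$ for $\tau\lesssim\alpha\lesssim\rho\le1$. The upper bound adapts the analysis of bundle methods. The lower bound needs a new construction, because the iterates are confined to the probability simplex.

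## 2 Preliminaries

Let $p$ be a source distribution over inputs $X$, labels $Y$ in $K$ classes, groups $A$ taking $G\ge2$ values, and a conditioning variable $Z$. A randomized classifier $h$ maps each input to a probability vector $(h_k(x))_k$. The loss $\ell$ takes values in $[0,1]$. With $r(x)_k=\mathbb E_p[\ell(Y,k)\mid X=x]$, the risk is $R(h)=\mathbb E_p[r(X)^\top h(X)]$.

### 2.1 Robust Group Fairness

A fairness criterion is a set $\mathcal C$ of $C$ class-event pairs. Its violation under a distribution $q$ is

$$V_q(h)=\max_{a,a',\ (k,z)\in\mathcal C}\Big(\mathbb E_q[h_k(X)\mid A=a,Z=z]-\mathbb E_q[h_k(X)\mid A=a',Z=z]\Big).$$

Statistical parity (SP) takes $Z$ constant and includes all classes. Equalized odds (EO) takes $Z=Y$ and includes all pairs. Equal opportunity (EOpp) takes $K=2$, $Z=Y$, and $\mathcal C=\{(1,1)\}$. We assume $\pi:=\min_{a,z}p(A=a,Z=z)>0$.

For an uncertainty set $\mathcal Q\ni p$ and a tolerance $\alpha>0$, let

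$$V_{\mathcal Q}(h)=\sup_{q\in\mathcal Q}V_q(h),\qquad R^*=\inf\{R(h):V_{\mathcal Q}(h)\le\alpha\}.$$

GFDS measures concept shift by an averaged KL divergence. The corresponding ball is

$$\mathcal Q_\gamma=\big\{q:\ q_X=p_X,\ \ \mathbb E_{X\sim p_X}D_{\rm KL}(p_{A,Z|X},q_{A,Z|X})\le\gamma\big\}.$$

### 2.2 The Cutting-Set Method

> **Algorithm 1** (GFDS, without an iteration cap). Given $\tau>0$, set $q_0=p$. For $t=0,1,\dots$:
> 1. *Optimization.* Let $h^{(t)}$ minimize $R(h)$ subject to $V_{q_j}(h)\le\alpha$ for all $j\le t$.
> 2. *Pessimization.* Let $q_{t+1}$ maximize $V_q(h^{(t)})$ over $q\in\mathcal Q$.
> 3. If $V_{q_{t+1}}(h^{(t)})\le\alpha+\tau$, stop at round $t$ and return $h^{(t)}$.

We say that $h$ *passes* if $V_{\mathcal Q}(h)\le\alpha+\tau$. With exact pessimization, the algorithm stops at the first iterate that passes.

LinearPost implements Step 1 by a rule of the form $x\mapsto\arg\min_k(r(x)_k+\text{offset}(x)_k)$, which is deterministic. To break ties, it can replace $r$ by $r+\xi$, with $\xi$ uniform on $[-\sigma,\sigma]^K$ and independent of the data.

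**Definition 2.1** (Noisy Optimization)**.** At noise level $\sigma>0$, Step 1 minimizes $\widetilde R=\mathbb E[(r(X)+\xi)^\top\tilde h(X,\xi)]$ over classifiers $\tilde h$ on the extended input $(x,\xi)$. The fairness constraints and Step 2 apply to the induced randomized classifier $h(x)=\mathbb E_\xi\tilde h(x,\xi)$.

This problem has a unique solution, which is the $\arg\min$ rule for $r+\xi$ with suitable offsets (Appendix D.1).

## 3 Non-Termination Without Noise

### 3.1 Classification by Binary Digits

**Example 1.** Let $X$ be uniform on $[-1,1]$, let $p(Y=1\mid X=x)=(1+x)/2$, and let $A$ be a fair coin independent of $(X,Y)$. The loss is 0-1, the criterion is SP, and $\mathcal Q=\mathcal Q_\gamma$ with $0<\gamma\le1/3$.

Every classifier is exactly fair on this source, so only the shifts matter. The score has a density, so LinearPost calls for no noise.

**Theorem 3.1.** *In Example 1, let $\Delta=\sqrt{1-e^{-2\gamma}}$ and $m=\alpha/\Delta$, and suppose $\alpha+\tau<\Delta$. Run Algorithm 1 with exact oracles and no noise.*

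1. *Each $h^{(t)}$ is unique up to null sets. It predicts $1$ for $x>1-m$ and $0$ for $x<-(1-m)$. On all other inputs it predicts the $(t+1)$-th binary digit of $\frac12+\frac{x}{2(1-m)}$.*
2. *For every $t$, $V_{\mathcal Q}(h^{(t)})=\Delta=\max_hV_{\mathcal Q}(h)$. In particular, the algorithm never stops.*
3. *There is one $q^*\in\mathcal Q$ under which every convex combination of iterates has violation $m\sqrt{1-e^{-2\gamma/m}}>\alpha$. If $\alpha\ge\Delta^3$, this is at least $0.79\sqrt{\alpha\Delta}$. Conversely, the average of the first $T$ iterates has $V_{\mathcal Q}\le\sqrt{\alpha\Delta+\Delta^2/T}$.*

*Part 1 and non-termination also hold for the penalized pessimization of GFDS, which maximizes $V_q(h)-\lambda\,\mathbb E D_{\rm KL}(p_{A|X},q_{A|X})$ over concept shifts. In that case assume $\lambda\ge3$, and let $\Delta$ be the positive root of $\lambda\Delta=1-\Delta^2$.*

Each shift correlates the group label with the current decision. The optimizer answers with the next digit, which looks like a coin flip to all earlier shifts. The next shift is chosen after that digit is known, and exploits it fully.

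Averaging restores randomness in the middle of the interval. However, all iterates agree on the two tails, and $q^*$ is supported there. Pessimization never returns $q^*$, because it always finds something worse. For $\Delta=0.1$ and $\alpha=0.001$, every iterate has worst-case violation $100\alpha$, and every mixture has worst-case violation at least $7.9\alpha$.

### 3.2 General Source Distributions

Let $\mathrm{adv}(h)$ be the risk of the best constant classifier minus $R(h)$. Let $\mathrm{rand}(h)$ be the $p_X$-mass of the inputs on which $h$ randomizes. In this subsection the criterion is SP, EOpp, or EO, and

$$\mathcal Q_\gamma\subseteq\mathcal Q\subseteq\{q:D_{\rm KL}(p_{X,A,Z},q_{X,A,Z})\le\gamma\},$$

so covariate shifts are allowed as well. We assume that $p_X$ is either atomless or uniform on an input space of $N\ge3/\gamma$ points.

**Lemma 3.2.** *If $V_{\mathcal Q}(h)<\gamma/8$, then $\mathrm{adv}(h)\le\mathrm{rand}(h)+8K\,V_{\mathcal Q}(h)$.*

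At small tolerances, a robustly fair deterministic classifier therefore has advantage $O(K\alpha)$. Interpolating an accurate fair classifier with a constant gives advantage of order $\alpha/\sqrt\gamma$. The iterates solve relaxations of the robust problem, so they are too accurate to be both deterministic and robustly fair.

**Theorem 3.3.** *Suppose some classifier with $V_p=0$ has advantage $g>0$. Let*

$$\gamma\le\frac{(g\pi)^2}{2048K^2},\qquad \tau\le\alpha<\frac\gamma{16},\qquad \zeta=\frac{g\pi\alpha}{\sqrt{8\gamma}}.$$

*Then every $h$ that passes and has $R(h)\le R^*+\eta$ satisfies $\mathrm{rand}(h)\ge\zeta-\eta$. Consequently, with exact noiseless optimization, and however the shifts $q_t\in\mathcal Q$ are chosen:*

1. *If $p_X$ is atomless, no deterministic iterate passes.*
2. *If $p_X$ is uniform on $N$ points and Step 1 returns vertices of its feasible polytope, then $h^{(t)}$ passes only if $t+1\ge\zeta N/((G-1)C)$.*

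The theorem covers approximate pessimization, such as a search over shifts in $\mathcal Q$ parameterized by neural networks. Such a search may find no violation and stop. In the setting of Part 1, a deterministic output then fails the intended guarantee.

## 4 Convergence Under Tie-Breaking Noise

### 4.1 Upper Bound

Assume $q_X\ll p_X$ for all $q\in\mathcal Q$. Each fairness constraint then reads $\mathbb E_p[h_k\varphi]\le\alpha$, where

$$\varphi=\frac{dq_{X|a,z}}{dp_X}-\frac{dq_{X|a',z}}{dp_X}.\tag{1}$$

We call the instance *$\rho$-bounded* if $\|\varphi\|_{L^2(p_X)}\le\rho$ for all these functions.

**Theorem 4.1.** *On a $\rho$-bounded instance, with any criterion and any input space, Algorithm 1 with noise level $\sigma$ and exact pessimization stops at a round*

$$T\le1+\frac{2(1+\sigma)\rho^2}{\sigma\tau(\alpha+\tau)}.$$

*Its output passes and has risk at most $R^*+\sigma$.*

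The numbers of inputs, classes, and groups enter only through $\rho$.

### 4.2 Lower Bound

Xian & Zhao (2024) recommend taking $\sigma$ as small as machine precision permits, which is harmless for a single call to LinearPost. Inside Algorithm 1, the resulting factor $1/\sigma$ is unavoidable in the worst case.

**Theorem 4.2.** *Let $\rho\le1$, $\alpha\le\rho/16$, $\tau\le\alpha/10$, and $\sigma\le1/4$ be positive, and suppose*

$$T:=\Big\lfloor\frac{\rho^2}{192^2\,\sigma\alpha\tau}\Big\rfloor-1\ge1.$$

*There is a $\rho$-bounded SP instance with two classes, three groups, the 0-1 loss, and at most $16\ln(T+1)+4$ inputs, on which Algorithm 1 with noise level $\sigma$ stops at round $T$. The uncertainty set is a convex set of concept shifts. Both oracles are exact, and they have unique answers in every round before $T$.*

In this range, Theorem 4.1 is thus tight in $\rho$, $\sigma$, $\alpha$, and $\tau$ simultaneously. Each shift in the construction carries two constraints. The first is violated only by one iterate, which makes pessimization select that shift. The second is barely violated, but it receives the entire Lagrange multiplier and tilts the scores by $O(\sigma)$. This tilt moves the classifier to the point that the next shift detects.

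That uncertainty set is designed for the given parameters, including $\sigma$. For the KL ball itself we prove a weaker bound.

**Proposition 4.3.** *In Example 1, take $\gamma,\alpha,\tau,\zeta$ as in Theorem 3.3, with $g=1/4$ and $\pi=1/2$. With noise level $\sigma\le\zeta/2$ and exact pessimization, Algorithm 1 cannot stop before round $\log_2(\zeta/\sigma)-3$.*

We do not know where the rate for the KL ball lies between $\log(1/\sigma)$ and $1/\sigma$. All our lower bounds on rounds concern Algorithm 1, and they leave room for other methods for the robust problem.

## References

J. Abernethy, C. Lee, A. Sinha, and A. Tewari. Online Linear Optimization via Smoothing. In *COLT*, 2014.

S. Agarwal, A. Deshpande, R. Rajaraman, and R. Sundaram. Optimal Fair Learning Robust to Adversarial Distribution Shift. In *ICML*, 2025.

Anonymous. Group Fairness Under Distribution Shifts: Analysis and Robust Post-Processing. Manuscript under double-blind review, n.d.

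A. Blum, P. Okoroafor, A. Saha, and K. M. Stangl. On the Vulnerability of Fairness Constrained Learning to Malicious Noise. In *AISTATS*, 2024.

T. Calders, F. Kamiran, and M. Pechenizkiy. Building Classifiers with Independency Constraints. In *ICDM Workshops*, 2009.

A. Cotter, M. Gupta, and H. Narasimhan. On Making Stochastic Classifiers Deterministic. In *NeurIPS*, 2019.

F. Ding, M. Hardt, J. Miller, and L. Schmidt. Retiring Adult: New Datasets for Fair Machine Learning. In *NeurIPS*, 2021.

M. Hardt, E. Price, and N. Srebro. Equality of Opportunity in Supervised Learning. In *NeurIPS*, 2016.

J. E. Kelley. The Cutting-Plane Method for Solving Convex Programs. *Journal of the SIAM*, 8(4), 1960.

N. Konstantinov and C. H. Lampert. Fairness-Aware PAC Learning from Corrupted Data. *JMLR*, 23(160), 2022.

D. Mandal, S. Deng, S. Jana, J. M. Wing, and D. Hsu. Ensuring Fairness Beyond the Training Data. In *NeurIPS*, 2020.

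A. Mutapcic and S. Boyd. Cutting-Set Methods for Robust Convex Optimization with Pessimizing Oracles. *Optimization Methods and Software*, 24(3), 2009.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

A. Saha, X. Zhang, and S. V. N. Vishwanathan. Lower Bounds for BMRM and Faster Rates for Training SVMs, 2009. *arXiv:0909.1334*.

A. J. Smola, S. V. N. Vishwanathan, and Q. V. Le. Bundle Methods for Machine Learning. In *NeurIPS*, 2007.

S. Wang, W. Guo, H. Narasimhan, A. Cotter, M. Gupta, and M. I. Jordan. Robust Optimization for Fairness with Noisy Protected Groups. In *NeurIPS*, 2020.

R. Xian and H. Zhao. A Unified Post-Processing Framework for Group Fairness in Classification, 2024. *arXiv:2405.04025*.

S. Zhang and X. A. Sun. Stochastic Dual Dynamic Programming for Multistage Stochastic Mixed-Integer Nonlinear Optimization, 2019. *arXiv:1912.13278*.

## A Related Work

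**Cutting-Plane Methods.** Algorithm 1 descends from the method of Kelley (1960). Such methods can take exponentially many steps in the dimension, as shown by an example going back to Nemirovski (Nesterov, 2004, Section 3.3) and by Zhang & Sun (2019). Those examples use purpose-built convex functions, and they already suggest trouble in infinite dimensions. Theorem 3.1 gives an explicit infinite trajectory, with unique optimizers, for a standard uncertainty set. Its digits are the Rademacher functions, the textbook example of weak convergence without strong convergence.

For strongly convex regularization of strength $\lambda$, Smola et al. (2007) prove an $O(1/(\lambda\varepsilon))$ bound. Theorem 4.1 combines their dual ascent argument with two known ideas: perturbation acts as regularization (Abernethy et al., 2014), and interpolation with a constant restores fairness (GFDS, Theorem 3.2).

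The closest lower bound is that of Saha et al. (2009), who use orthogonal cuts to get a gap of $\varepsilon=1/(2\lambda t)$ at step $t$. Their iterate has norm $1/(\lambda\sqrt t)=2\varepsilon\sqrt t$. With bounded iterates, that construction gives only $O(\varepsilon^{-2})$ steps, however weak the regularization. In Theorem 4.2 the iterates are bounded, and the number of rounds grows without limit at fixed accuracy.

**Randomization in Fair Classification.** Konstantinov & Lampert (2022), Blum et al. (2024), and Agarwal et al. (2025) study accuracy under corrupted data, and the latter two show that randomization helps. In the setting of Agarwal et al., randomizing on a single input suffices. By contrast, Theorem 3.3 requires randomization on a fixed fraction of the population. Cotter et al. (2019) derandomize classifiers by hashing while approximately preserving a fixed list of rates. In Example 1, the optimizer produces a similar derandomization by itself, and it fails because the list keeps growing. Mandal et al. (2020) use no-regret dynamics for robust fairness, to which our lower bounds on rounds do not apply.

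## B Proofs for Section 3.1

Represent a classifier by $u=h_1-h_0\in[-1,1]$, so that $R=\frac12-\frac12\mathbb E[Xu]$. Represent a concept shift by $b$, where $q(A=1\mid X=x)=(1+b(x))/2$, and let $\bar b=\mathbb Eb$. Its averaged KL divergence is $-\frac12\mathbb E\ln(1-b^2)$, and its violation is

$$V_b(u)=\frac12\left|\frac{\mathbb E[u(1+b)]}{1+\bar b}-\frac{\mathbb E[u(1-b)]}{1-\bar b}\right|=\frac{|\mathrm{Cov}(u,b)|}{1-\bar b^2}.\tag{2}$$

**Lemma B.1.** *For $0<\gamma\le1/3$, every shift in $\mathcal Q_\gamma$ satisfies $V_b(u)\le\Delta\sqrt{\mathrm{Var}(u)}$. If $u$ takes values in $\{\pm1\}$ and has mean zero, equality holds exactly for $b=\pm\Delta u$.*

*Proof.* Jensen's inequality for $y\mapsto-\frac12\ln(1-y)$ gives $\mathbb Eb^2\le\Delta^2$. By Cauchy–Schwarz,

$$V_b(u)\le\sqrt{\mathrm{Var}(u)}\ \frac{\sqrt{\Delta^2-\bar b^2}}{1-\bar b^2}.$$

Since $\Delta^2\le1/2$, we have $\Delta^2-\bar b^2\le\Delta^2(1-\bar b^2)^2$, strictly unless $\bar b=0$. This proves the bound. For the stated $u$, equality forces $\bar b=0$, $\mathbb Eb^2=\Delta^2$, and $b$ proportional to $u$. Both shifts $\pm\Delta u$ have divergence $\gamma$ and attain the bound. □

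*Proof of Theorem 3.1.* Let $L=1-m$, and define

$$e_0(x)=x,\qquad u_t=\mathrm{sign}(e_t),\qquad e_{t+1}=e_t-L2^{-t-1}u_t.$$

Then

$$x=e_t(x)+\sum_{j<t}L2^{-j-1}u_j(x).\tag{3}$$

On the tails $|x|>L$, which have mass $m$, induction gives $u_t(x)=\mathrm{sign}(x)$ for all $t$.

Conditionally on $|X|<L$ and on $u_0,\dots,u_{t-1}$, the variable $e_t$ is uniform on $(-L2^{-t},L2^{-t})$. Indeed, conditioning further on its sign selects half of this interval, and the recursion recenters that half. Hence the $u_t$ are independent uniform signs given $|X|<L$. By Eq. (3), on this event

$$\frac12+\frac{x}{2L}=\sum_{j\ge0}2^{-j-1}\,\frac{1+u_j(x)}2,$$

so $u_t$ is the classifier described in Part 1. We have also shown that

$$\mathbb Eu_t=0,\qquad\mathbb E[u_tu_j]=m\quad(j\ne t).\tag{4}$$

We now prove by induction that the iterate of round $t$ is $u_t$. The source imposes no constraint. If the earlier iterates are $u_0,\dots,u_{t-1}$, then by Lemma B.1 the selected shifts are $\pm\Delta u_j$. By Eq. (2), the constraints are $|\mathbb E[uu_j]|\le m$ for $j<t$. For any feasible $u$, Eq. (3) gives

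$$\mathbb E[Xu]=\mathbb E[e_tu]+\sum_{j<t}L2^{-j-1}\mathbb E[uu_j]\le\mathbb E|e_t|+m\sum_{j<t}L2^{-j-1}.$$

By Eq. (4), $u_t$ is feasible and attains equality. Since $e_t\ne0$ almost surely, no other classifier does. This proves Part 1. Part 2 follows from Lemma B.1 and $\mathrm{Var}(u)\le1$.

For Part 3, let $\beta=\sqrt{1-e^{-2\gamma/m}}>\Delta$, and let $q^*$ be given by $b^*(x)=\beta\,\mathrm{sign}(x)\mathbb 1[|x|>L]$. It has mean zero and divergence $-\frac m2\ln(1-\beta^2)=\gamma$. Every mixture of iterates equals $\mathrm{sign}(x)$ on the tails, so its violation is $m\beta>m\Delta=\alpha$.

If $\alpha\ge\Delta^3$, then $\Delta^2/m\le1$. Using $2\gamma\ge\Delta^2$,

$$\beta^2\ge1-e^{-\Delta^2/m}\ge(1-e^{-1})\Delta^2/m,$$

which gives $m\beta\ge0.79\sqrt{\alpha\Delta}$. By Eq. (4), the average of $T$ iterates has variance $m+(1-m)/T$, and Lemma B.1 gives the upper bound.

Finally, consider penalized pessimization against $u_t$. The shift $b=0$ has objective value $0$, and $V_b\le1$, so only shifts with divergence at most $1/\lambda\le1/3$ can be optimal. Apply Lemma B.1 at each level of divergence. It shows that the maximizers are $\pm du_t$, where $d$ maximizes the strictly concave function $d+\frac\lambda2\ln(1-d^2)$. Thus $\lambda d=1-d^2$, and the induction above applies with $\Delta=d$. □

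## C Proofs for Section 3.2

*Proof of Lemma 3.2.* Write $V=V_{\mathcal Q}(h)$. Set $\varepsilon=\gamma$ in the atomless case, and $\varepsilon=\lceil\gamma N\rceil/N\le4\gamma/3$ in the finite case. In both cases $8V<\varepsilon$ and $\varepsilon\ln2\le\gamma$.

Fix a class $k$, two groups $a\ne a'$, and an event $z$ on which the rate of class $k$ is constrained. For EOpp, $z=1$ works for both classes, because $h_0=1-h_1$. Choose $f\in\{h_k,1-h_k\}$ with $\mathbb E_p[f\mid a,z]\le1/2$. We claim that

$$p_X(f=1)\le8V.\tag{5}$$

Take a set $S\subseteq\{f=1\}$ of mass $\mu=\min\{p_X(f=1),\varepsilon\}$. Obtain $q$ from $p$ by resetting $(A,Z)$ to $(a,z)$ with probability $1/2$ whenever $X\in S$. Define $q'$ in the same way with $(a',z)$. On $S$, no conditional probability falls by more than a factor of two. Both divergences are therefore at most $\mu\ln2$, and $q,q'\in\mathcal Q_\gamma$.

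Since $f=1$ on $S$, the quantity $n_a=\mathbb E[(1-f)\mathbb 1[A=a,Z=z]]$ is the same under $p$, $q$, and $q'$. Let $w=q'(a,z)$. Then $0<w\le p(a,z)\le2n_a$ and $q(a,z)=w+\mu/2\le1$. Hence

$$\mathbb E_q[f\mid a,z]-\mathbb E_{q'}[f\mid a,z]=\frac{n_a}{w}-\frac{n_a}{w+\mu/2}=\frac{n_a}w\cdot\frac{\mu/2}{w+\mu/2}\ge\frac\mu4.$$

The analogous identity for $a'$ gives $\mathbb E_q[f\mid a',z]\le\mathbb E_{q'}[f\mid a',z]$. The gap between the two groups thus differs by at least $\mu/4$ between $q$ and $q'$, so $V\ge\mu/8$. Since $8V<\varepsilon$, Eq. (5) follows.

There are now two cases.

- If $p_X(h_k=0)\le8V$ for some $k$, then $h$ agrees with the constant classifier $k$ outside a set of mass at most $\mathrm{rand}(h)+8V$. This mass bounds $\mathrm{adv}(h)$, because the loss lies in $[0,1]$.
- Otherwise, Eq. (5) gives $p_X(h_k=1)\le8V$ for all $k$. Then $\mathrm{adv}(h)\le1\le\mathrm{rand}(h)+8KV$. □

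*Proof of Theorem 3.3.* Let $h^\circ$ be the exactly fair classifier with advantage $g$, and let $q\in\mathcal Q$. By Pinsker's inequality, $D_{\rm TV}(p,q)\le\sqrt{\gamma/2}$ on $(X,A,Z)$.

Fix an event $E=\{A=a,Z=z\}$ and put $c=\mathbb E_q[h^\circ_k\mid E]$. The function $(h_k^\circ-c)\mathbb 1_E$ has mean zero under $q$ and takes values in an interval of length one. Therefore

$$p(E)\,\big|\mathbb E_p[h_k^\circ\mid E]-c\big|\le\sqrt{\gamma/2},$$

and so $V_{\mathcal Q}(h^\circ)\le\sqrt{2\gamma}/\pi$.

Mix $h^\circ$, with weight $\alpha\pi/\sqrt{2\gamma}\le1$, with the best constant classifier. The result has $V_{\mathcal Q}\le\alpha$ and advantage $2\zeta$. Thus $R(h)\le R^*+\eta$ implies $\mathrm{adv}(h)\ge2\zeta-\eta$. If $h$ passes, then $V_{\mathcal Q}(h)\le2\alpha<\gamma/8$, and Lemma 3.2 gives

$$\mathrm{rand}(h)\ge2\zeta-\eta-16K\alpha\ge\zeta-\eta.$$

The last step uses the bound on $\gamma$, which is equivalent to $\zeta\ge16K\alpha$.

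Every noiseless iterate has $R(h^{(t)})\le R^*$, so it can pass only if $\mathrm{rand}(h^{(t)})\ge\zeta>0$. This proves Part 1.

For Part 2, the constraints of round $t$ depend on $h$ through $(t+1)(G-1)C$ linear functionals, namely the gaps to a reference group. Suppose $h$ randomizes on more inputs than this. On each such input, choose two classes with positive probability, and consider moving mass between them. Some nonzero combination of these moves preserves all the functionals. Small steps along it are feasible in both directions, so $h$ is not a vertex. Hence a vertex has $\mathrm{rand}(h)\le(t+1)(G-1)C/N$. □

## D Proofs for Section 4

### D.1 Upper Bound

Let $\Phi(v)=\mathbb E_\xi\min_k(v_k+\xi_k)$, and let $\mathbf e_k$ be the $k$-th unit vector. Then

$$\partial_k\Phi(v)=\mathbb P\Big(\xi_k<\min_{j\ne k}(v_j+\xi_j)-v_k\Big).$$

Since $\xi_k$ has density at most $1/(2\sigma)$, this is $1/(2\sigma)$-Lipschitz in $v_k$. Hence, for all real $s$,

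$$\Phi(v+s\mathbf e_k)\ge\Phi(v)+s\,\partial_k\Phi(v)-\frac{s^2}{4\sigma}.\tag{6}$$

Round $t$ has finitely many constraints $\mathbb E[h_{k_i}\varphi_i]\le\alpha$, and constant classifiers satisfy them strictly. By Lagrange duality, its optimal value is

$$P_t=\max_{\lambda\ge0}\ \mathbb E\,\Phi\Big(r+\sum_i\lambda_i\varphi_i\mathbf e_{k_i}\Big)-\alpha\sum_i\lambda_i.\tag{7}$$

A primal optimum exists by weak-* compactness, and it must minimize the Lagrangian at an optimal $\lambda$. Ties have probability zero, so that minimizer is the $\arg\min$ rule and is unique. In particular, $h^{(t)}=\nabla\Phi(r+\sum_i\lambda_i\varphi_i\mathbf e_{k_i})$.

*Proof of Theorem 4.1.* Let $P^*$ be the infimum of $\widetilde R$ subject to $V_{\mathcal Q}\le\alpha$. Let $d_t=P^*-P_t\ge0$ and $B=1+\sigma$. Suppose the algorithm does not stop at round $t$, so that $v_t:=V_{\mathcal Q}(h^{(t)})-\alpha>\tau$.

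One of the new constraints has $\mathbb E[h^{(t)}_k\varphi]=\alpha+v_t$. In Eq. (7), keep the old multipliers and give this constraint the multiplier $\mu=2\sigma v_t/\rho^2$. By Eq. (6),

$$d_t-d_{t+1}\ge\mu v_t-\frac{\mu^2\rho^2}{4\sigma}=\frac{\sigma v_t^2}{\rho^2}.\tag{8}$$

Next, mix the current rule with a constant classifier, giving the constant weight $v_t/(\alpha+v_t)$. The mixture is robustly feasible. The constant has $\widetilde R\le1$, and $P_t\ge-\sigma$, so

$$d_t\le\frac{Bv_t}{\alpha+v_t}\le\frac{Bv_t}{\alpha+\tau}.\tag{9}$$

Suppose there is no stop in rounds $0,\dots,T-1$. By Eq. (8), $d_t>0$ in these rounds. Eqs. (8) and (9) give $d_{t+1}\le d_t-cd_t^2$ with $c=\sigma(\alpha+\tau)^2/(B\rho)^2$. Thus $1/d_t$ grows by at least $c$ per round, and $d_t\le1/(ct)$ for $1\le t<T$.

Let $H=B\rho^2/(\sigma\tau(\alpha+\tau))$. If $T>\lceil H\rceil$, then $d_{\lceil H\rceil}\le1/(cH)=B\tau/(\alpha+\tau)$. Each further round lowers $d_t$ by at least $\sigma\tau^2/\rho^2$, so $T-\lceil H\rceil\le H$. In either case $T\le2H+1$.

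Finally, classifiers that ignore $\xi$ have $\widetilde R=R$, so $P^*\le R^*$. Since $|\xi_k|\le\sigma$, every iterate satisfies $R(h^{(t)})\le P_t+\sigma\le R^*+\sigma$. □

### D.2 Lower Bounds

For $K=2$, write $u=h_1-h_0$ as before. If the offset risk of class $0$ exceeds that of class $1$ by $v$, the noisy rule has $u=\Psi(v):=\mathbb E\,\mathrm{sign}(v+\xi_0-\xi_1)$. The function $\Psi$ is odd. It equals $1-(1-v/(2\sigma))^2$ on $[0,2\sigma]$, and it equals $1$ beyond. For $y\in[0,1]$, define

$$\nu(y)=2\sigma\big(1-\sqrt{1-y}\big)\le2\sigma y,\qquad\text{so that }\Psi(\nu(y))=y.$$

*Proof of Theorem 4.2.* Set $\theta=48\tau/\rho\le0.3$, $\delta=8\sigma\theta^2$, and $x_t=1-t\delta$. The definition of $T$ gives

$$(T+1)\delta\le\frac{\tau}{2\alpha}\le\frac1{20}.\tag{10}$$

Let $n=\lceil8\ln(T+1)\rceil$ and $\langle y,w\rangle=\frac1n\sum_iy_iw_i$. Choose $w_0,\dots,w_T\in\{\pm1\}^n$ with $\langle w_j,w_t\rangle\le1/2$ for $j\ne t$. A greedy choice works, because by Hoeffding's inequality each vector excludes at most an $e^{-n/8}$ fraction of the cube.

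**Inputs and labels.** The inputs are the $2n+2$ pairs $(s,i)\in\{\pm1\}\times\{0,\dots,n\}$. The sign $s$ is uniform. Independently, $i=0$ with probability $1/2$, and otherwise $i$ is uniform on $\{1,\dots,n\}$. The label is $(1+s)/2$ if $i=0$, and a fair coin otherwise. Thus $r_0-r_1=s\,\mathbb 1[i=0]$.

For a classifier $u$, put $c(u)=\mathbb E[su\mid i=0]$, and $y(u)_i=\mathbb E[su\mid i]$ for $i\ge1$. We will show that the iterates are

$$u_t(s,0)=sx_t,\qquad u_t(s,i)=s\theta w_{t,i}\quad(i\ge1).$$

For these, $c(u_t)=x_t$ and $y(u_t)=\theta w_t$.

**Constraints.** For $0\le j\le T$, let

$$\kappa_j=\frac{\nu(\theta)}{1-\nu(x_j)}\le4\sigma\theta\le1,\qquad M_j=\frac{\alpha}{x_j-\kappa_j\theta}\in(0,2\alpha].$$

The range of $M_j$ follows from $2\kappa_j\theta\le\delta$ and Eq. (10). Define a *steering* functional and a *detecting* functional,

$$S_j(u)=M_j\big(c(u)-\kappa_j\langle y(u),w_j\rangle\big),\qquad D_j(u)=(\alpha-3\tau)\,c(u)+\frac\rho8\langle y(u),w_{j-1}\rangle,$$

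with $D_0=0$.

A functional $\beta c(u)+\beta'\langle y(u),w\rangle$ equals $\mathbb E[h_1\varphi]$ for the mean-zero function given by $\varphi(s,0)=4\beta s$ and $\varphi(s,i)=4\beta'sw_i$. Let $\varphi_j^S$ and $\varphi_j^D$ represent $S_j$ and $D_j$ in this way. Both are bounded by $\rho/2$ in absolute value, because $8\alpha\le\rho/2$.

**Shifts.** Let $q_j(A=a\mid X)=(1+b_a)/3$, with $A$ independent of $Y$ given $X$, where

$$b_0=-\tfrac13(\varphi_j^S+\varphi_j^D),\qquad b_1=b_0+\varphi_j^S,\qquad b_2=b_0+\varphi_j^D.$$

These functions sum to zero, have mean zero, and are bounded by $1/2$ in absolute value. So $q_j$ is a distribution, each group has mass $1/3$, and group $a$ has density $1+b_a$ with respect to the common input marginal. It follows that

$$V_{q_j}(u)=\max\{0,S_j(u),D_j(u)\}-\min\{0,S_j(u),D_j(u)\}.\tag{11}$$

Let $p=q_0$, and let $\mathcal Q$ be the convex hull of $q_0,\dots,q_T$. The group masses are constant on $\mathcal Q$, so the functions in Eq. (1) are affine in $q$. Hence the instance is $\rho$-bounded, and $V_q(u)$ is convex in $q$.

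**Values along the trajectory.** For $0\le j,t\le T$, Eq. (10) gives $S_j(u_t)\ge0$. Moreover,

$$S_j(u_t)-\alpha=M_j\big(x_t-x_j+\kappa_j\theta(1-\langle w_t,w_j\rangle)\big)\le M_j(j-t+1)\delta.$$

The identity gives $S_t(u_t)=\alpha$. The inequality gives $S_j(u_t)\le\alpha$ for $j<t$, and $S_j(u_t)\le\alpha+\tau$ for all $j$ by Eq. (10).

For $j\ge1$, we have $D_j(u_t)=(\alpha-3\tau)x_t+6\tau\langle w_t,w_{j-1}\rangle$. By Eq. (10), the first term lies in $[\alpha-4\tau,\alpha-3\tau]$. Hence $D_{t+1}(u_t)\ge\alpha+2\tau$. For $j\ne t+1$, the choice of the vectors and $\tau\le\alpha/10$ give $0\le D_j(u_t)\le\alpha$.

By Eq. (11), we conclude that

$$V_{q_j}(u_t)\ \begin{cases}\le\alpha,& j\le t,\\ \ge\alpha+2\tau,& j=t+1,\\ \le\alpha+\tau,& j>t+1.\end{cases}\tag{12}$$

**Optimization.** Suppose the constraints of $q_0,\dots,q_t$ are present. Give the constraint $S_t\le\alpha$ the multiplier $\lambda=(1-\nu(x_t))/(4M_t)>0$, and give all others the multiplier zero. The offset risk difference is $r_0-r_1-\lambda\varphi^S_t$. It equals $s\,\nu(x_t)$ at $(s,0)$, and $s\,w_{t,i}\,\nu(\theta)$ at $(s,i)$.

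Applying $\Psi$ shows that the minimizer of the Lagrangian induces $u_t$. It is feasible by Eq. (12), and complementary slackness holds because $S_t(u_t)=\alpha$. Therefore $u_t$ is the unique output of Step 1.

**Pessimization.** For $t<T$, Eq. (12) and convexity show that $q_{t+1}$ is the unique maximizer of $V_q(u_t)$ over $\mathcal Q$. Its violation exceeds $\alpha+\tau$, so the algorithm continues. By induction it reaches $u_T$, which passes by Eq. (12). □

*Proof of Proposition 4.3.* We use the notation of Appendix B. We first show that, for a non-constant $u$, any maximizing shift $b$ is constant on $\{u=1\}$ and on $\{u=-1\}$, up to null sets.

Suppose not, and replace $b$ by its conditional mean on each of these two sets. This preserves Eq. (2) and strictly lowers the divergence. We still have $|b|<1$ almost surely, so for some $\epsilon>0$ the function $u$ is non-constant on $\{|b|\le1-\epsilon\}$. That set supports a bounded mean-zero function correlated with $u$. Adding a small multiple of it, with the appropriate sign, increases Eq. (2) within $\mathcal Q_\gamma$. This contradicts maximality.

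By Appendix D.1, $u_t(x)=\Psi(x-z_t(x))$, where $z_t$ is a linear combination of a constant and the shifts selected against $u_0,\dots,u_{t-1}$. Let $E_t$ be the set on which all these earlier iterates equal $\pm1$. Their sign patterns split $E_t$ into at most $2^t$ cells, and $z_t$ is constant on each cell.

Within a cell, $|u_t|<1$ requires $|x-z_t|<2\sigma$, which holds on mass at most $2\sigma$. Hence $p_X(E_t\setminus E_{t+1})\le2^{t+1}\sigma$. Summing over $t\le T$ gives $\mathrm{rand}(h^{(T)})\le2^{T+2}\sigma$.

If the algorithm stops at round $T$, its output passes and has risk at most $R^*+\sigma$, as shown in Appendix D.1. Theorem 3.3 then gives $2^{T+2}\sigma\ge\zeta-\sigma\ge\zeta/2$, so $T\ge\log_2(\zeta/\sigma)-3$. □
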